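# When Many Neurons Learn: Exact Convergence of Gradient Descent on Linear Targets for ReLU Networks of Any Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze gradient descent on both layers of a one-hidden-layer ReLU network fitted to $n$ Gaussian samples of a linear function on $\mathbb R^d$. Tinaz, Xie and Soltanolkotabi proved linear convergence for two hidden neurons and left wider networks open. For wider networks, the best guarantee so far is an approximate fit at one finite time. We prove exact convergence at every width $k$. From a polynomially small initialization with neurons of comparable size, a constant step size and $n\ge C\min\{k^{10}d,\ d^5\}$ samples, the iterates converge to a global minimizer of the training loss at a linear rate. The weighted sums of the positive and of the negative neurons each recover the target exactly. We also show that $\widetilde O(d\varepsilon^{-2/3})$ samples give test error $\varepsilon$ in $L^2$ at any width, where the earlier bound, proved for SGD, was $\widetilde O(d\varepsilon^{-2})$. For two neurons we remove the logarithmic restriction on the step size. The main new tool is a potential, attached to each sample, that contracts even while activation patterns keep changing.

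## 1 Introduction

### 1.1 Motivation

Fitting a linear function is a basic test for any theory of end-to-end training. Two ReLUs represent the target, yet the loss has degenerate saddles and the activation patterns change during training. Tinaz, Xie and Soltanolkotabi [1] showed that gradient descent (GD) on two neurons nevertheless recovers the target at a linear rate from $O(d)$ Gaussian samples.

In their experiments with more neurons, the individual weights did not converge to the target direction, but the sums over each output sign did. They left a proof to future work. Tsikouras et al. [2] have since shown that SGD at any width reaches test error $\widetilde O(\sqrt{d/n})$ at a prescribed time. Their theorem ends at that time, which leaves the following question.

> *With more than two neurons and a fixed finite dataset, does gradient descent converge to a global minimizer, and does it recover the target exactly?*

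Our contributions are these.

- **Exact convergence at every width (Theorem 2).** The training loss and the errors of both neuron sums tend to zero geometrically. For each fixed width the sample size is linear in $d$. With $n\ge Cd^5$, neither the sample size nor the rate depends on the width.
- **A faster width-free statistical rate (Theorem 3).** GD reaches test error $\widetilde O((d/n)^{3/2})$. The initialization may be Gaussian in both layers, so output weights may change sign.
- **A constant step size for two neurons (Theorem 4).** The main theorem of [1] holds without its logarithmic restriction on the step size.

### 1.2 Problem Formulation

**Data Model.** The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ vectors. The labels are $y_i=y(x_i)$, where $y(x)=a^Tx$ and $a\neq0$.

**Network Model.** Let $\phi(t)=\max\{t,0\}$ and $f(x)=\sum_{j=1}^kv_j\phi(w_j^Tx)$. Write $\theta_j=(v_j,w_j)\in\mathbb R^{1+d}$, and let $\theta$ collect all parameters. The two *class sums* and their error are
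$$p_\pm=\sum_{j:\ \pm v_j>0}v_jw_j,\qquad \mathcal E=\|p_+-a\|+\|p_--a\|.$$
For $k=2$ with opposite output signs, $\mathcal E$ is within a factor $\sqrt2$ of the Frobenius error used in [1].

**Training Loss.** The training and population losses are
$$\widehat{\mathcal L}(\theta)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad \mathcal L(\theta)=\frac12\mathbb E\,(f(x)-y(x))^2 .$$
We run $\theta^{(\tau+1)}=\theta^{(\tau)}-\mu\nabla\widehat{\mathcal L}(\theta^{(\tau)})$ with $\mu=\bar\mu/\|a\|$. We set $\phi'(0)=1/2$. This choice is immaterial when the initialization has a density (Appendix A).

**Initialization.** The point $\theta^{(0)}\ne0$ is independent of the data, and we condition on it. Put
$$\sigma=\frac{\|\theta^{(0)}\|}{\sqrt{\|a\|}},\qquad \ell=\log\frac1\sigma,\qquad \xi_j=\frac12\Big(v_j+\frac{a^Tw_j}{\|a\|}\Big).$$
We always assume that both signs are represented:
$$\sum_j\phi\big(s\,\xi_j^{(0)}\big)^2\ \ge\ \frac{\|\theta^{(0)}\|^2}{400}\qquad\text{for }s=\pm1. \tag{1}$$
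Two further quantities measure how uneven the neurons are:
$$K=\max_j\frac{\|\theta^{(0)}\|^2}{(\xi_j^{(0)})^2},\qquad \Gamma=\max_j\frac{\|\theta_j^{(0)}\|}{|\xi_j^{(0)}|}.$$
Always $k\le K$ and $\Gamma\le\sqrt K$. The following initializations, with scale $\varsigma>0$, satisfy (1). In the first two, each output sign is used at least $k/4$ times.

1. All $|v_j|$ and $\|w_j\|$ lie in $[\varsigma,5\varsigma/4]$, and $\operatorname{sign}(v_j)\cos\angle(w_j,a)\ge-1/2$, as in [2]. Then $|\xi_j|\ge3\varsigma/16$, so $K\le100k$ and $\Gamma\le10$. The random scheme of [1], applied to $k$ neurons, has this form with probability $1-Cke^{-cd}$.
2. $|v_j|=\varsigma\ge2\|w_j\|$ for all $j$, as in [3]. Then $|\xi_j|\ge\varsigma/4$, so $K\le20k$ and $\Gamma\le5$.
3. $v_j\sim\mathcal N(0,\varsigma^2)$ and $w_j\sim\mathcal N(0,\varsigma^2I_d/d)$, independently. Bernstein's inequality gives (1) with probability $1-Ce^{-ck}$.

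## 2 Landscape Analysis: Why do extra neurons make convergence harder?

The last stage of the proof in [1] uses a Polyak–Łojasiewicz (PL) inequality for the population loss. That inequality fails as soon as $k\ge3$. The cause is the cubic degeneracy known from other over-parameterized teacher–student problems [4, 5].

**Proposition 1 (Degeneracy beyond two neurons).** *Let $k\ge3$, $\|a\|=1$, and let $e$ be a unit vector orthogonal to $a$. For $0<t\le1$ set $\theta_{1,2}=(1,a\pm te)/\sqrt2$, and $\theta_j=-(1,a)/\sqrt{k-2}$ for $j\ge3$. Then $p_+=p_-=a$ and*
$$ct^3\le\mathcal L\le Ct^3,\qquad\|\nabla\mathcal L\|\le Ct^2 .$$
*Moreover, $\widehat{\mathcal L}=0$ whenever $t\le\min_i|y_i|/|e^Tx_i|$.*

The proof is in Appendix C.1.

Thus $\|\nabla\mathcal L\|^2/\mathcal L\to0$ along a curve that ends at a global minimizer. Also, every finite dataset has exact fits with positive test loss arbitrarily near that minimizer. The natural goals for $k>2$ are therefore $\widehat{\mathcal L}\to0$ and $\mathcal E\to0$, and we reach them by working with the samples themselves.

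## 3 Main Result: Convergence of the Gradient Descent Trajectory at Every Width

Below, $c,C,\mu_0,\sigma_0$ are positive numerical constants, and $T=\lceil1010\,\ell/\bar\mu\rceil$.

**Theorem 2 (Exact convergence).** *Let $k\ge2$. Assume (1), $\bar\mu\le\mu_0$ and $(d/n)^{10}\le\sigma\le(d/n)^{3/2}$. Suppose that one of the following holds.*

*(a) $n\ge CK^{10}d$. In this case set $\rho=cd/(nK)$ and $P=C(d/n)^ce^{-cd/K^2}$.*

*(b) $n\ge Cd^5$ and $\Gamma\le10$. In this case set $\rho=1/3$ and $P=(d/n)^c$.*

*Then, with probability at least $1-3e^{-d}-P$, for all $\tau\ge T$,*
$$\mathcal E^{(\tau)}+\sqrt{\widehat{\mathcal L}(\theta^{(\tau)})}\ \le\ (1-\rho\bar\mu)^{\tau-T}\,\|a\| .$$
*The iterates converge to a global minimizer of $\widehat{\mathcal L}$ at which $p_+=p_-=a$. In addition, for all $\tau\ge T$, the test error $\sqrt{\mathcal L}/\|a\|$ and every angle $\angle(w_j,\operatorname{sign}(v_j)a)$ are at most $(d/n)^{4/3}$.*

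For initializations 1 and 2, the sample requirement is $n\ge C\min\{k^{10}d,d^5\}$. With $k$ fixed and $n=Ck^{10}d$, the initialization scale, the step size and the rate are all independent of $d$. The linear dependence on $d$ is optimal, since fewer than $d$ labels do not determine $a$. Case (b) allows $k$ to be arbitrarily larger than $n$.

The first $T$ steps need no relation between $n$ and $k$.

**Theorem 3 (Width-free accuracy).** *Let $k\ge2$. Assume (1), $\bar\mu\le\mu_0$, $\sigma\le\sigma_0$ and $n\ge Cd\ell^3$. With probability at least $1-3e^{-d}$,*
$$\mathcal E^{(T)}+\sqrt{\widehat{\mathcal L}(\theta^{(T)})}+\sqrt{\mathcal L(\theta^{(T)})}\ \le\ C\Big(\sigma+(d/n)^{3/2}\Big)\ell^4\,\|a\| .$$

Taking $\sigma=\varepsilon^2$ gives relative test error $\varepsilon$ from $\widetilde O(d\varepsilon^{-2/3})$ samples in $O(\log(1/\varepsilon))$ steps.

**Theorem 4 (Two neurons, constant step size).** *Let $k=2$. Assume (1), $\bar\mu\le\mu_0$, $\sigma\le\sigma_0$ and $n\ge Cd$. With probability at least $1-3e^{-d}$ there is $T'\le C\ell/\bar\mu$ such that $\mathcal E^{(T')}\le C\|a\|$ and*
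$$\mathcal E^{(\tau)}\le(1-\bar\mu/6)^{\tau-T'}\mathcal E^{(T')}\qquad\text{for all }\tau\ge T'.$$

This contains the main theorem of [1], which requires $\bar\mu\le\mu_0/\ell$. The number of steps to reach accuracy $\varepsilon$ drops from $O(\ell^2+\ell\log(1/\varepsilon))$ to $O(\ell+\log(1/\varepsilon))$.

We have not optimized the exponents in Theorem 2. We do not prove exact convergence with $n=Cd$ uniformly in $k$. For $k>2$, we also do not prove it when $\sigma$ stays fixed as $n/d\to\infty$.

## 4 Related Work

**Linear targets.** The model and the division of the trajectory into three phases come from [1]. So does the uniform bound on gated covariance matrices, which we reprove as Lemma 9(iii).

The closest result for $k>2$ is [2]. It shows that batch-size-one SGD on $\widetilde O(d\varepsilon^{-2})$ samples brings every neuron within angle $\widetilde O(\varepsilon)$ of $\pm a$ and reaches test error $O(\varepsilon)$ at a finite time. It also identifies how mass is shared among the neurons. The growing coordinate $\xi_j$ and the logistic recursion for the class masses, both used below, appear there. Theorem 3 cubes that error rate, and Theorem 2 gives convergence for all later times. Our results concern full-batch GD and do not cover SGD.

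Boursier and Flammarion [3] prove that gradient flow at any width converges to two least squares estimators when $n\gtrsim d^3\log d$, and they allow label noise. Their inputs must keep a margin from the hyperplane $a^\perp$. This freezes the activation patterns and excludes Gaussian data. Our case (b) also ends with frozen patterns, but needs no margin assumption. Our case (a) allows the patterns to change forever.

**Over-parameterized teacher–student models.** Safran, Yehudai and Shamir [4] showed that extra neurons destroy the local PL property. For a single-ReLU teacher, Xu and Du [5] proved that the population loss then decays only as $\tau^{-3}$. Zhou, Ge and Jin [6] split the residual into the error of averaged neurons and a remainder due to their spread. Our last phase uses a split of this kind, and shows that on a finite sample the remainder contracts geometrically.

**Small initialization.** Early alignment was described by Maennel, Bousquet and Gelly [7]. Lyu et al. [8] compare a wide network with a two-neuron network in a classification problem. We also use the approximate conservation of layer imbalance [9], an integral representation of ReLU gradients as in [1, 10], and the restricted isometry argument of compressed sensing [11], applied to subsets of samples.

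## 5 Overview and Key Ideas of the Proof

The proof has three phases.

1. **Alignment (Section 5.2).** While the network is small, each neuron grows along $\pm(1,a)$.
2. **Growth (Section 5.3).** Sampling noise may tilt the neurons away from $\pm a$ by about $(d/n)^{1/2}$. The tilt is almost the same within a class, so the neurons stay within about $(d/n)^{3/2}$ of *each other*. The common tilt disappears as the network fits the data.
3. **Local refinement (Section 5.4).** Since $(d/n)^{3/2}\ll d/n$, far fewer than $d$ samples now have an ambiguous activation. These samples are nearly orthogonal, so their residuals evolve almost independently. Each is controlled by a contracting potential.

### 5.1 Notation

Dividing $\theta$ by $\sqrt{\|a\|}$ reduces everything to $\|a\|=1$ and $\mu=\bar\mu$, which we assume from now on. A superscript $+$ denotes the next iterate, and $s$ ranges over $\pm1$.

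We use a small parameter $\lambda\ge d/n$ and set
$$\Lambda=\log(1/\lambda),\qquad\epsilon=C_0\sqrt\lambda\,\Lambda,\qquad\beta=\lambda^{3/2}\Lambda^3\ell,$$
where $C_0\ge1$ is the constant from Lemma 9. The symbol $o(1)$ denotes a quantity that tends to zero with $\lambda$, uniformly in the other parameters. For vectors and matrices, $O(\cdot)$ bounds the Euclidean or operator norm.

For Theorems 2 and 3 we take $\lambda=\max\{d/n,\sigma^{2/3}\}$. Their hypotheses make $\lambda$ as small as we wish and give $\Lambda\le\ell\le\lambda^{-1/3}$. Hence
$$\epsilon\Lambda\ell=o(1),\qquad\sigma\le\beta=o(\epsilon),\qquad\lambda\Lambda\le\epsilon. \tag{2}$$

Let $X_S$ be the matrix with rows $x_i^T$, $i\in S$, and let $\kappa(S)=\|X_S\|^2/n$. Define
$$\Sigma(w)=\frac1n\sum_i\phi'(w^Tx_i)x_ix_i^T,\qquad g(w)=\frac1n\sum_i(y_i-f(x_i))\phi'(w^Tx_i)x_i,\qquad g_j=g(w_j).$$
Then GD reads $w_j^+=w_j+\mu v_jg_j$ and $v_j^+=v_j+\mu w_j^Tg_j$. Put $\psi=(1,a)$, $q=1+\mu/2$, $H=I+aa^T$ and $P_\perp=I-aa^T$.

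For a function $F$, let $[F]$ be the infimum of $\sum_m\|h_m\|$ over finite families of vectors with $|F(x)|\le\sum_m|h_m^Tx|$ for all $x$. This quantity is subadditive. All statements about the trajectory are made on the event of Lemma 9.

### 5.2 Overview of the Alignment Phase

**Lemma 5 (Alignment).** *If $\nu:=\epsilon\mu\tau+\sigma^2q^{2\tau}\le1/10$, then for every $j$ we have $\|\theta_j^{(\tau)}\|\le2q^\tau\|\theta_j^{(0)}\|$ and*
$$\big\|q^{-\tau}\theta_j^{(\tau)}-\xi_j^{(0)}\psi\big\|\le10\nu|\xi_j^{(0)}|+(q^{-\tau}+5\epsilon+5\sigma)\|\theta_j^{(0)}\|.$$

The proof is in Appendix B.1. Let $T_1$ be the first time with $\sigma q^{T_1}\ge1/20$. Then $T_1\le3\ell/\mu$, and (2) gives $\nu\le1/100$ at that time. Therefore
$$\big\|q^{-T_1}\theta_j^{(T_1)}-\xi_j^{(0)}\psi\big\|\le\tfrac1{10}|\xi_j^{(0)}|+C\epsilon\|\theta_j^{(0)}\|. \tag{3}$$

### 5.3 Overview of the Growth Phase

To track the common tilt, we introduce two reference directions. They follow the residual of the actual network but do not contribute to it:
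$$u_s^{(0)}=a,\qquad u_s^+=\frac{u_s+\mu\tilde g_s}{1+\mu u_s^T\tilde g_s},\qquad\tilde g_s=g(su_s).$$
At each time, take a point nearest to $\theta_j$ on the union of the two rays $\{sc(1,u_s):c\ge0\}$. This gives
$$\theta_j=s_jc_j(1,u_{s_j})+b_j,\qquad N_s=\sum_{j:\,s_j=s}c_j^2,\qquad\|b\|^2=\sum_j\|b_j\|^2 .$$
The label $s_j$ may change with time.

**Lemma 6 (Growth with small spread).** *Under the hypotheses of Theorem 3, for all $\tau\le T$,*
$$\|\theta\|\le3,\qquad\|u_s-a\|\le C\epsilon,\qquad\|b_j\|\le C\beta\|\theta_j^{(0)}\|/\sigma .$$
*In particular $\|b\|\le C\beta$. For $T_1\le\tau\le T$ we also have $|N_s-1|\le Ce^{-\mu(\tau-T_1)/1000}+C\epsilon$ and $\|\theta_j^{(\tau)}\|\ge c\|\theta_j^{(T_1)}\|$.*

**Lemma 7 (The common tilt disappears).** *Under the same hypotheses, at time $T$,*
$$\mathcal E+\sum_s\|N_su_s-a\|+[y-f]\le C\beta .$$

These lemmas are proved in Appendices B.2 and B.3.

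### 5.4 Overview of the Local Refinement Phase

With a constant step size, neurons can jump back and forth across a sample's activation boundary. The resulting error is of first order in $\mu$, so the usual descent lemma does not apply. We use a potential that ignores motion close to the boundary, at a scale set by the residual itself.

Fix signs $s_j$ and weights $\pi_j\ge\pi_*>0$ that sum to one in each class. For $t\in\mathbb R^k$, which will hold the centered pre-activations on one sample, write $\mathbb E_st=\sum_{j:s_j=s}\pi_jt_j$. Define
$$\Psi_r(t)=\sum_js_j\pi_j\max\{|t_j|,r\},$$
and let $V(t)$ be the solution $r\ge0$ of $|\Psi_r(t)|=8r$.

**Lemma 8 (Contraction at one sample).** *The potential $V$ is well defined, and*
$$7V(t)\le|\Psi_0(t)|\le9V(t),\qquad|V(t)-V(t')|\le\tfrac17\sum_j\pi_j|t_j-t_j'| . \tag{4}$$
*Suppose that $\mathbb E_+t=\mathbb E_-t$ and $|R-\Psi_0(t)/2|\le\omega$. Let $\chi\in[0,1]^k$ satisfy $\chi_j=\phi'(t_j)$ whenever $|t_j|>\omega$. For $0<\zeta\le1/10$ set*
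$$t_j'=t_j-\zeta s_jR\,(\chi_j-\mathbb E_{s_j}\chi).$$
*Then $V(t')\le(1-\zeta\pi_*/3)V(t)+4\zeta\omega$.*

The proof is in Appendix B.4. In Appendix C.3 we show that GD performs this update on each ambiguous sample, with $\zeta=\mu d/n$, up to a small error.

### 5.5 Uniform Concentration

**Lemma 9 (Uniform concentration).** *Let $\lambda\ge d/n$ be sufficiently small. With probability at least $1-3e^{-d}$:*

*(i) $\kappa(S)\le C(\lambda+p\log(e/p))$ for all $0<p\le1$ and all $S$ with $|S|\le pn$.*

*(ii) For all $w,u\ne0$, the set $S(w,u)=\{i:(w^Tx_i)(u^Tx_i)\le0\}$ satisfies $\kappa(S(w,u))\le C\Lambda(\angle(w,u)+\lambda\Lambda)$.*

*(iii) $\|\Sigma(w)-I/2\|\le\epsilon$ for all $w$. In particular, taking $w=0$ gives $\kappa(\{1,\dots,n\})\le2$.*

**Lemma 10 (Gradient estimates).** *On this event the following hold.*

*(i) Let $\|u_\pm-a\|\le1/2$, $N_\pm\ge0$, $\alpha=\angle(u_+,u_-)$ and $f_0(x)=N_+\phi(u_+^Tx)-N_-\phi(-u_-^Tx)$. Then*
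$$\big\|g(su_s)-\tfrac12(a-N_su_s)\big\|\le\epsilon\|a-N_su_s\|+C\Lambda(\alpha+\lambda\Lambda)\alpha N_{-s}+2[f-f_0].$$

*(ii) Suppose $y(x)-f(x)=\alpha_1u^Tx+\alpha_2|u^Tx|+F(x)$ with $\|u\|=1$. Let $\vartheta=\angle(w,u)$, with $\vartheta=\pi$ if $w=0$. Then*
$$\|g(w)-g(u)\|\le2(\epsilon|\alpha_1|+|\alpha_2|)\vartheta+C\Lambda(\vartheta+\lambda\Lambda)[F].$$

Part (ii) is the source of the exponent $3/2$. We apply it with $[F]=O(\epsilon)$, so its only term without a factor $\vartheta$ is of order $\lambda^{3/2}\Lambda^3$.

**Lemma 11 (Small sets of samples).** *Let $\lambda=d/n$ be sufficiently small, $\lambda^{1/5}\le\eta\le1/4$ and $m=\lfloor\eta^2d/\Lambda\rfloor$. With probability at least $1-C\lambda^{c}e^{-c\eta^2d}$:*

*(i) If $|S|\le m$, then $\|X_S\|\le2\sqrt d$ and $\|X_SHX_S^T-dI\|\le C\eta d$.*

*(ii) If $|S|=m+1$, then $\sum_{i\in S}y_i^2\ge\lambda^{1/20}(m+1)^3/(2n^2)$.*

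These three lemmas are proved in Appendices B.5–B.7.

## A Useful Calculations

**The update.** Let $Q(g)=\begin{pmatrix}0&g^T\\ g&0\end{pmatrix}$, so that $\|Q(g)\|=\|g\|$. With $\bar\psi=(1,-a)$,
$$\theta_j^+=(I+\mu Q(g_j))\theta_j,\qquad Q(a)=\tfrac12\psi\psi^T-\tfrac12\bar\psi\bar\psi^T. \tag{5}$$
Direct expansion gives
$$v_j^+w_j^+=v_jw_j+\mu J_jg_j,\qquad J_j=(v_j^2+\mu v_jw_j^Tg_j)I+w_jw_j^T, \tag{6}$$
$$\|w_j^+\|^2-(v_j^+)^2=\|w_j\|^2-v_j^2+\mu^2\big(v_j^2\|g_j\|^2-(w_j^Tg_j)^2\big). \tag{7}$$

**Size bounds.** We have $\|(F(x_i))_{i\in S}\|\le\|X_S\|[F]$. Hence, for any numbers $|r_i|\le1$,
$$\Big\|\frac1n\sum_{i\in S}r_iF(x_i)x_i\Big\|\le\kappa(S)[F]. \tag{8}$$
In particular $\|g_j\|\le2[y-f]$. Likewise $\mathcal L,\widehat{\mathcal L}\le[y-f]^2$.

Since $\phi$ is 1-Lipschitz, $[v\phi(w^T\cdot)-v'\phi(w'^T\cdot)]\le|v-v'|\|w\|+|v'|\|w-w'\|$. The same bound holds for $\|\phi(sv)w-\phi(sv')w'\|$. Apply both to the decomposition of Section 5.3, with $f_0$ as in Lemma 10 and $\|\theta\|\le3$. By Cauchy–Schwarz and $y(x)=\phi(a^Tx)-\phi(-a^Tx)$,
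$$[f-f_0]+\|p_s-N_su_s\|\le C\|b\|,\qquad[y-f]\le\sum_s\|N_su_s-a\|+C\|b\|. \tag{9}$$
Also, $\|Nu-a\|\ge\sin\angle(u,a)$ for every $N$. So if $\|u_\pm-a\|\le1/2$, then
$$\angle(u_+,u_-)\le C\sum_s\|N_su_s-a\|. \tag{10}$$

**The value of $\phi'(0)$.** Outside a null set, the GD map agrees with one of finitely many polynomial maps, one for each activation pattern. By (5) and (8), each has an invertible Jacobian at the origin when $\mu<1/2$. Its Jacobian determinant is therefore a nonzero polynomial, and preimages of null sets are null. If $\theta^{(0)}$ has a density, then almost surely no $w_j^Tx_i$ ever vanishes.

## B Proofs of Key Lemmas

### B.1 Alignment (Lemma 5)

Since $[f]\le\|\theta\|^2/2$, Lemma 9(iii) and (8) give $\|g_j-a/2\|\le\epsilon+\|\theta\|^2$. Thus
$$\theta_j^{(t+1)}=(A+E_t)\theta_j^{(t)},\qquad A=I+\tfrac\mu2Q(a),\qquad\|E_t\|\le\mu(\epsilon+\|\theta^{(t)}\|^2).$$
The symmetric matrix $A$ multiplies $\psi$ by $q$ and has norm at most one on $\psi^\perp$. The component of $\theta_j^{(0)}$ along $\psi$ is $\xi_j^{(0)}\psi$.

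Suppose the norm bound holds for all neurons before time $\tau$. Then $\|E_t\|\le\mu(\epsilon+4\sigma^2q^{2t})$, and summing geometric series gives
$$\sum_{t<\tau}\|E_t\|\le4\nu,\qquad\sum_{t<\tau}q^{-t}\|E_t\|\le3\epsilon+8\sigma^2q^\tau\le3(\epsilon+\sigma).$$
As $e^{4\nu}\le2$, the norm bound follows at time $\tau$.

Put $Y_t=q^{-t}\theta_j^{(t)}$ and $Z=\sum_{t<\tau}\|E_t\|\|Y_t\|$. Unrolling the recursion gives $\|Y_t-\xi_j^{(0)}\psi\|\le q^{-t}\|\theta_j^{(0)}\|+Z$ for $t\le\tau$. Substituting this into $Z$,
$$Z\le4\nu\big(\sqrt2|\xi_j^{(0)}|+Z\big)+3(\epsilon+\sigma)\|\theta_j^{(0)}\|.$$
Since $4\nu\le0.4$, solving for $Z$ proves the lemma. ∎

### B.2 Growth (Lemma 6)

Let $\delta=C_1\epsilon$, where $C_1\ge1$ is fixed in Step 3. The constants in Steps 1–3 do not depend on $C_1$. We prove by induction, up to time $T$, that
$$\|u_\pm-a\|\le\delta,\qquad\|b\|\le\epsilon,\qquad\|\theta\|\le3. \tag{11}$$
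This holds at time zero. Assume it up to the current time. Sums over time below run up to the current time.

Define
$$M_s=\sum_j\phi(s\xi_j)^2,\qquad\gamma_s=\tfrac12(1-M_s),\qquad\Delta=|M_+-M_-|.$$
Since $\xi_j=s_jc_j(1+O(\delta))+O(\|b_j\|)$, we have $M_s=N_s+O(\delta)$ and $\|\theta\|^2=2(M_++M_-)+O(\delta)$.

**Step 1: gradients.** Lemma 10(i), (9) and $\Lambda\delta^2=o(\epsilon)$ give
$$\tilde g_s=\tfrac12(a-N_su_s)+O(\epsilon)=\gamma_sa+O(\delta). \tag{12}$$
For either $s$, replacing $a$ and $u_{-s}$ by $u_s$ gives
$$y(x)-f(x)=\Big(1-\frac{M_++M_-}2\Big)u_s^Tx-\frac{M_+-M_-}2|u_s^Tx|+F(x),\qquad[F]\le C\delta .$$
We also have $\angle(w_j,s_ju_{s_j})\|\theta_j\|\le C\|b_j\|$. Indeed, if $\|b_j\|<c_j/10$, the angle is $O(\|b_j\|/c_j)$ and $\|\theta_j\|\le2c_j$. Otherwise $\|\theta_j\|\le C\|b_j\|$.

Put $e_j=g_j-\tilde g_{s_j}$. Lemma 10(ii), applied with $u=s_ju_{s_j}/\|u_{s_j}\|$, yields
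$$\|e_j\|\|\theta_j\|\le C(\Lambda\delta+\Delta)\|b_j\|+C\delta\lambda\Lambda^2\|\theta_j\|. \tag{13}$$

**Step 2: masses.** We have $\xi_j^+=\xi_j+\frac\mu2(w_j+v_ja)^Tg_j$. By (12) and (13),
$$\xi_j^+=(1+\mu\gamma_{s_j})\xi_j+O\big(\mu\delta\|\theta_j\|+\mu\|b_j\|\big).$$
If $s_j\ne s$, then $\phi(s\xi_j)\le\|b_j\|$. So for every $j$, $\phi(s\xi_j^+)=(1+\mu\gamma_s)\phi(s\xi_j)$ up to an error of the same order. Taking Euclidean norms over $j$, the number $Z=\sqrt{M_s}$ satisfies
$$1-Z^+=\Big(1-\frac\mu2Z(1+Z)\Big)(1-Z)+O(\mu\delta).$$

Up to time $T_1$, Lemma 5 gives $M_s\le\|\theta\|^2\le4\sigma^2q^{2\tau}<1$. At time $T_1$, (1) and (3) give $Z\ge\frac1{20}(0.045-C\epsilon)\ge0.002$. While $Z\ge0.002$, the first factor in the recursion lies in $[0,1-\mu/1000]$. The recursion therefore preserves $Z\ge0.002$ and gives
$$-C\delta\le1-\sqrt{M_s}\le e^{-\mu(\tau-T_1)/1000}+C\delta\qquad(\tau\ge T_1). \tag{14}$$
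At all times, then, $-C\delta\le\gamma_s\le1/2$ and $\|\theta\|^2\le4+o(1)$. By (5), $\|\theta^+\|\le3$.

Since $\delta\mu T=o(1)$, the bound before $T_1$, together with (14) and (9), gives
$$\sum_\tau\mu\Delta\le C,\qquad\sum_{\tau\ge T_1}\mu\max_j\|g_j\|\le C. \tag{15}$$
By (5), each $\|\theta_j\|$ changes by at most a constant factor after $T_1$. With Lemma 5, this gives $\|\theta_j\|\le C\|\theta_j^{(0)}\|/\sigma$ at all times.

**Step 3: reference directions.** Fix $s$ and drop it from the notation. Let $z=u-a$. Then $z^+=z+\mu'(\tilde g-(u^T\tilde g)u)$, where $\mu'=\mu/(1+\mu u^T\tilde g)\in[\mu/2,2\mu]$.

Write $\tilde g=\frac12(a-Nu)+e$, where $\|e\|\le C\epsilon$ by (12). Expanding in $z$,
$$\tilde g-(u^T\tilde g)u=-\tfrac12P_\perp z-(1-N)(a^Tz)a+P_\perp e+O(\delta^2).$$
Because $-C\delta\le1-N\le1$ and $\delta^2\le\epsilon$, we obtain
$$\|P_\perp z^+\|\le(1-\mu/4)\|P_\perp z\|+C\mu\epsilon,\qquad|a^Tz^+|\le|a^Tz|+C\mu\delta^2 .$$
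Starting from $z=0$, this gives $\|z^+\|\le C\epsilon+C\delta^2\mu T=C\epsilon+o(\delta)$. Fix $C_1$ large enough that this is at most $\delta$.

**Step 4: spread.** Fix $j$ and let $s=s_j$. The matrix $I+\mu Q(\tilde g_s)$ maps $(1,u_s)$ to a positive multiple of $(1,u_s^+)$. Since $\|b_j^+\|$ is the distance from $\theta_j^+$ to the new rays,
$$\|b_j^+\|\le\|(I+\mu Q(\tilde g_s))b_j\|+\mu\|e_j\|\|\theta_j\|.$$

We claim that $|\psi^Tb_j|\le\delta\|b_j\|$. If $c_j>0$, this follows from $b_j\perp(1,u_s)$. If $c_j=0$, it follows from $b_j^T(1,u_+)\le0\le b_j^T(1,u_-)$. Hence, by (5) and (12),
$$(I+\mu Q(\tilde g_s))b_j=\big(I-\tfrac12\mu\gamma_s\bar\psi\bar\psi^T\big)b_j+O(\mu\delta\|b_j\|).$$
Its norm is at most $(1+C\mu\delta)\|b_j\|$, because $-C\delta\le\gamma_s\le1/2$. Using (13),
$$\|b_j^+\|\le\big(1+C\mu(\Lambda\delta+\Delta)\big)\|b_j\|+C\mu\delta\lambda\Lambda^2\|\theta_j^{(0)}\|/\sigma .$$
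The product of the first factors over time is bounded, by (2) and (15). Since $\|b_j^{(0)}\|\le\|\theta_j^{(0)}\|$,
$$\|b_j^+\|\le C(\sigma+\delta\lambda\Lambda^2\ell)\|\theta_j^{(0)}\|/\sigma\le C\beta\|\theta_j^{(0)}\|/\sigma .$$
Thus $\|b^+\|\le C\beta\le\epsilon$, which closes the induction. The remaining assertions follow from (14) and (15). ∎

### B.3 The class sums (Lemma 7)

Put $h_s=p_s-a$ and $T_2=T_1+\lceil1000\ell/\mu\rceil$. For $T_2\le\tau\le T$, Lemma 6 and (9) give $N_s=1+O(\epsilon)$, $\mathcal E\le C\epsilon$ and $\|g_j\|\le C\epsilon$.

Call $j$ *regular* if $\|b_j\|<c_j/10$. A regular neuron has output sign $s_j$ both before and after the step. The other neurons satisfy $\sum\|\theta_j\|^2\le C\|b\|^2$. Since $p_s=\sum_js\phi(sv_j)w_j$, they change $p_s$ by $O(\mu\beta^2)$ in one step, even if their signs flip.

The matrices $J_j$ of the regular neurons with $s_j=s$ sum to $H+O(\epsilon)$. By (13), $\sum_j\|J_j\|\|e_j\|\le C\beta$. So (6) gives
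$$h_s^+=h_s+\mu(H+O(\epsilon))\tilde g_s+O(\mu\beta).$$
By Lemma 10(i), (9) and (10), $\|\tilde g_s+h_s/2\|\le o(1)\mathcal E+C\beta$. The eigenvalues of $H$ lie in $[1,2]$, so
$$\mathcal E^+\le(1-\mu/3)\mathcal E+C\mu\beta .$$
Since $T-T_2\ge3\ell/\mu$, we get $\mathcal E^{(T)}\le C\sigma+C\beta\le C\beta$. The other two bounds follow from (9). ∎

### B.4 Contraction at one sample (Lemma 8)

The map $r\mapsto\Psi_r(t)$ is the difference of two nondecreasing 1-Lipschitz functions, so it is 1-Lipschitz. Hence $r\mapsto8r-|\Psi_r(t)|$ has all difference quotients in $[7,9]$, and it equals $-|\Psi_0(t)|$ at zero. This gives existence, uniqueness and the first part of (4). The second part follows from $|\Psi_r(t)-\Psi_r(t')|\le\sum_j\pi_j|t_j-t_j'|$.

Write $V=V(t)$.

**Case 1: $V<2\omega$.** Then $|R|\le4.5V+\omega\le10\omega$, so each coordinate moves by at most $10\zeta\omega$. By (4), $V(t')\le V+\frac{20}7\zeta\omega$. Since $\zeta\pi_*V/3\le\frac23\zeta\omega$, the claim follows.

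**Case 2: $V\ge2\omega$.** If $V=0$, then $R=0$ and nothing moves. Otherwise, exchanging the classes and negating $R$ if necessary, assume $\Psi_0(t)>0$. Then $\Psi_V(t)=8V$ and $3V\le R\le5V$. Each coordinate moves by at most $V/2$.

If $|t_j|\le V/2$, then $\max\{|t_j|,V\}=V$ before and after the move. If $|t_j|>V/2$, then $\chi_j=\phi'(t_j)$. In that case $t_j$ moves toward zero without crossing it when $s_j=1$, and away from zero when $s_j=-1$. So no term of $\Psi_V$ increases.

Two terms give a definite decrease. Since the class means agree,
$$\mathbb E_+\phi(t)-\mathbb E_-\phi(t)=\mathbb E_+\phi(-t)-\mathbb E_-\phi(-t)=\tfrac12\Psi_0(t)\ge3.5V .$$
The positive class therefore contains indices $j,l$ with $t_j\ge3.5V$ and $t_l\le-3.5V$. Their absolute values fall by $\zeta R(1-\mathbb E_+\chi)$ and $\zeta R\,\mathbb E_+\chi$, and both remain above $V$. Consequently
$$7V\le\Psi_V(t')\le8V-\pi_*\zeta R\le8V-3\pi_*\zeta V .$$
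The function $r\mapsto8r-|\Psi_r(t')|$ is thus at least $3\pi_*\zeta V$ at $r=V$. It is increasing with slope at most $9$, so its zero satisfies $V(t')\le V-\pi_*\zeta V/3$. ∎

### B.5 Uniform concentration (Lemma 9)

We use two standard facts.

**Gaussian matrices** [12, Section 5.3]. Let $X$ be an $m\times d$ standard Gaussian matrix. With probability at least $1-e^{-t^2/2}$, $\|X\|\le\sqrt d+\sqrt m+t$. If $m\le d$, then with the same probability its smallest singular value is at least $\sqrt d-\sqrt m-t$.

**VC classes** [13, Sections 3 and 5.1]. Let $\mathbb P_n$ be the empirical measure. For a class of sets of VC dimension at most $D\le n$, with probability at least $1-2e^{-D}$ every set $A$ in the class satisfies
$$|\mathbb P_n(A)-\mathbb P(A)|\le C\sqrt{D/n},\qquad\mathbb P_n(A)\le2\mathbb P(A)+C(D/n)\log(en/D).$$
We apply this to Boolean combinations of four half-spaces, with $D=Cd$.

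(i) Apply the first fact to every $S$ of size $m$, with $t^2=2(d+m+m\log(en/m))$. The union bound over $S$ and $m$ costs at most $e^{-d}$. Then use that $p\log(e/p)$ increases on $(0,1]$.

(ii) The set $\{x:(w^Tx)(u^Tx)\le0\}$ has Gaussian measure $\angle(w,u)/\pi$. By the second fact, $|S(w,u)|/n\le C(\angle(w,u)+\lambda\Lambda)$. Apply (i), with $p$ the smaller of this bound and one.

(iii) For unit $u$, symmetry gives $\mathbb E\,\phi'(w^Tx)(u^Tx)^2=1/2$. Write
$$\min\{(u^Tx)^2,\Lambda\}=\int_0^\Lambda\mathbf 1\{(u^Tx)^2>t\}\,dt .$$
Also, $\phi'(w^Tx)$ is the average of $\mathbf 1\{w^Tx>0\}$ and $\mathbf 1\{w^Tx\ge0\}$. By the second fact, the truncated empirical mean is uniformly within $C\sqrt\lambda\Lambda$ of its expectation.

Truncation changes the expectation by at most $\int_\Lambda^\infty2e^{-t/2}dt=4\sqrt\lambda$. It affects at most $C\sqrt\lambda\,n$ samples, again by the second fact. By (i), those samples contribute at most $C\sqrt\lambda\Lambda$. ∎

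### B.6 Gradient estimates (Lemma 10)

For unit vectors $w,u$ and $i\in S(w,u)$, we have
$$|u^Tx_i|\le|(w-u)^Tx_i|,\qquad\|w-u\|\le\angle(w,u). \tag{16}$$

(i) Replacing $f$ by $f_0$ changes $g(su_s)$ by at most $2[f-f_0]$. The target and the neuron of sign $s$ then contribute $\Sigma(su_s)(a-N_su_s)$, which Lemma 9(iii) controls. The other neuron contributes only on $S(u_+,u_-)$. By (16), (8) and Lemma 9(ii), its contribution has norm at most $C\Lambda(\alpha+\lambda\Lambda)\alpha N_{-s}$.

(ii) For $w=0$ the claim follows directly from Lemma 9(iii) and (8). Otherwise normalize $\|w\|=1$. Only samples in $S(w,u)$ contribute to $g(w)-g(u)$. The term $F$ is bounded by (8) and Lemma 9(ii). The term $\alpha_2|u^Tx|$ contributes at most $2|\alpha_2|\vartheta$, by (16) and (8).

The linear term contributes $\alpha_1(\Sigma(w)-\Sigma(u))u$. Since $\Sigma(w)w=\frac1n\sum_i\phi(w^Tx_i)x_i$, integrating along the segment from $u$ to $w$ gives
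$$(\Sigma(w)-\Sigma(u))u=\int_0^1\big(\Sigma(u+t(w-u))-\Sigma(w)\big)(w-u)\,dt .$$
By Lemma 9(iii), this has norm at most $2\epsilon\vartheta$. ∎

### B.7 Small sets of samples (Lemma 11)

(i) There is nothing to prove if $m=0$. Otherwise $m\ge\eta^2d/(2\Lambda)$, so $\log(en/m)\le2\Lambda$. Apply the Gaussian matrix bounds with $t^2=6m\Lambda$ to every $S$ of size $m$. Apply also the Gaussian norm bound $\|X_Sa\|\le\sqrt m+t$, which fails with probability at most $e^{-t^2/2}$. The total failure probability is at most $3\lambda^m$.

Since $\sqrt m+t\le4\eta\sqrt d$, the singular values of $X_S$ lie in $(1\pm4\eta)\sqrt d$, and $\|X_Sa\|^2\le16\eta^2d$. This proves (i) for $|S|=m$. Smaller sets inherit the bounds.

(ii) Let $r=\lambda^{1/40}(m+1)/n$ and $m'=\lceil(m+1)/2\rceil$. Since $\mathbb P(|y_i|\le r)\le r$, the probability that at least $m'$ labels satisfy $|y_i|\le r$ is at most
$$(enr/m')^{m'}\le(2e\lambda^{1/40})^{m'}.$$
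Outside this event, at least half the labels in any set of size $m+1$ exceed $r$ in absolute value, which gives (ii).

The two failure probabilities sum to at most $C\lambda^{c(m+1)}$. Finally, $m+1\ge\frac12(1+\eta^2d/\Lambda)$. ∎

## C Proofs of the Main Results

### C.1 Proof of Proposition 1

The class sums equal $a$ by inspection. Using $\phi(z)=(z+|z|)/2$,
$$f(x)-y(x)=\tfrac12\phi\big(t|e^Tx|-|a^Tx|\big).$$
This proves the statement about $\widehat{\mathcal L}$. Integrating first over $a^Tx$ gives $ct^3\le\mathcal L\le Ct^3$. It also gives $\mathbb E\,|f(x)-y(x)||u^Tx|\le Ct^2$ for every unit $u$. Hence $\|\nabla_{\theta_j}\mathcal L\|\le Ct^2\|\theta_j\|$, and $\|\theta\|\le3$. ∎

### C.2 Proof of Theorem 3

Combine Lemma 7 with $\mathcal L,\widehat{\mathcal L}\le[y-f]^2$ and $\beta\le(\sigma+(d/n)^{3/2})\ell^4$. ∎

### C.3 Proof of Theorem 2

Here $\lambda=d/n$ and $\ell\le10\Lambda$. So Lemmas 6 and 7 apply, and $\beta\le10\lambda^{3/2}\Lambda^4$. In both cases $\Gamma\le\lambda^{-1/20}$.

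- In case (a), $K\le\lambda^{-1/10}$, so $K\epsilon=o(1)$. We add the event of Lemma 11 with $\eta=c_1/K$, and set $B=C_*K\beta$.
- In case (b), we add the event $\min_i|y_i|>\lambda^{1/40}/n$, which fails with probability at most $\lambda^{1/40}$. We set $B=C_*\beta$.

The constants $c_1$ and $C_*$ are fixed in Steps 4 and 5. In both cases $B=o(\lambda^{4/3})$.

**Step 1: coordinates and induction hypothesis.** By (3), $\Gamma\epsilon=o(1)$ and Lemma 6, at time $T$ we have
$$\|\theta_j\|\ge c|\xi_j^{(0)}|/\sigma,\qquad\|b_j\|\le C\Gamma\beta\|\theta_j\|.$$
Freeze the labels $s_j$ and the weights $\pi_j=c_j^2/N_{s_j}$ at their values at time $T$. The weights sum to one in each class, and $\pi_j\ge c/K$. For $\tau\ge T$ define
$$z_j=\frac{v_jw_j}{\pi_j}-a,\qquad h_s=\mathbb E_sz,\qquad\hat z_j=z_j-h_{s_j},\qquad\mathcal G=\max_j\|g_j\| .$$
At time $T$, $z_j=N_{s_j}u_{s_j}-a+O(\|b_j\|/c_j)$. Lemma 7 therefore gives, at that time,
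$$\max_j\|z_j\|\le C\Gamma\beta,\qquad\sum_j\pi_j\|z_j\|\le C\beta,\qquad\theta_j/\sqrt{\pi_j}=s_j\psi+O(\epsilon). \tag{17}$$

We prove by induction on $\tau$ that
$$\sum_{T\le t<\tau}\mu\,\mathcal G^{(t)}\le B. \tag{18}$$
Assume (18). Then (5) gives $\|\theta_j-\theta_j^{(T)}\|\le CB\sqrt{\pi_j}$. So the last estimate in (17) persists, the sign of $v_j$ is $s_j$, $h_s=p_s-a$, and $\|z_j\|\le CB$.

Moreover $f(x)=\sum_js_j\pi_j\phi(s_j(a+z_j)^Tx)$, so $\mathcal G\le2[y-f]\le CB$. By (6),
$$z_j^+=z_j+\mu(H+O(\epsilon))g_j. \tag{19}$$
In particular, the $3k$ vectors $z_j,\hat z_j,\hat z_j^+$ all have norm at most $CB$. As $B=o(\epsilon)$, the constant in (19) does not depend on $C_*$.

**Step 2: few samples are ambiguous.** Let $\mathcal I$ be the set of indices $i$ such that $|y_i|\le|x_i^Tz|$ for one of these $3k$ vectors $z$. Lemma 9(i) gives $\|X_S\|^2\le Cd\Lambda$ whenever $|S|\le d$.

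In case (a) we claim that $|\mathcal I|\le m$. Otherwise choose $S\subseteq\mathcal I$ of size $m+1\le d$. Lemma 11(ii) gives
$$c\,\frac{\lambda^{2+1/20}d}{K^6\Lambda^3}\ \le\ \sum_{i\in S}y_i^2\ \le\ \sum_z\|X_Sz\|^2\ \le\ Cd\Lambda kB^2\ \le\ CdK^3\lambda^3\Lambda^9,$$
where the outer constants depend on $c_1$ and $C_*$. This is impossible for small $\lambda$, because $K^9\lambda^{19/20}\Lambda^{12}\le\lambda^{1/20}\Lambda^{12}=o(1)$.

In case (b) we have $d\le\lambda^{-1/4}$. For each of the vectors $z$,
$$n|x_i^Tz|\le Cn\sqrt{d\Lambda}\,B\le CC_*d^{3/2}\lambda^{1/2}\Lambda^{9/2}\le CC_*\lambda^{1/8}\Lambda^{9/2}<\lambda^{1/40}.$$
So $\mathcal I$ is empty.

**Step 3: the class sums.** Define
$$t_{ij}=x_i^T(a+\hat z_j),\qquad\chi_{ij}=\phi'(x_i^T(a+z_j)),\qquad\omega_i=|x_i^Th_+|+|x_i^Th_-|,\qquad R_i=f(x_i)-y_i .$$
Then $\mathbb E_+t_i=\mathbb E_-t_i=y_i$, and $\chi_{ij}=\phi'(t_{ij})$ whenever $|t_{ij}|>\omega_i$. Using $\phi(z)=(z+|z|)/2$,
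$$R_i=\tfrac12x_i^T(h_++h_-)+\tfrac12\sum_js_j\pi_j\,|t_{ij}+x_i^Th_{s_j}| .$$
Hence $|R_i-\Psi_0(t_i)/2|\le\omega_i$, and every sample satisfies the hypotheses of Lemma 8. In particular $|R_i|\le5V(t_i)+\omega_i$.

For $i\notin\mathcal I$, the numbers $t_{ij}$, $t_{ij}^+$ and $x_i^T(a+z_j)$ all have the sign of $y_i$. For such $i$,
$$V(t_i)=V(t_i^+)=0,\qquad R_i=x_i^Th_{\operatorname{sign}y_i},\qquad\phi'(w_j^Tx_i)=\phi'(s_jy_i). \tag{20}$$

Put $\mathcal V=\big(d^{-1}\sum_iV(t_i)^2\big)^{1/2}$. Since $\|X_{\mathcal I}\|\le2\sqrt d$,
$$\|\omega_{\mathcal I}\|\le2\sqrt d\,\mathcal E,\qquad\|R_{\mathcal I}\|\le5\sqrt d\,(\mathcal V+\mathcal E).$$
By (20), $g_j+\Sigma(s_ja)h_{s_j}=\frac1n\sum_{i\in\mathcal I}r_ix_i$ with $|r_i|\le|R_i|+\omega_i$. Therefore
$$g_j=-\tfrac12h_{s_j}+O(\epsilon\mathcal E+\lambda\mathcal V),\qquad\mathcal G\le C(\mathcal E+\lambda\mathcal V). \tag{21}$$
Averaging (19) over each class now gives
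$$\mathcal E^+\le(1-\mu/3)\mathcal E+C\mu\lambda\mathcal V. \tag{22}$$

**Step 4: the ambiguous samples.** In case (b), $\mathcal V=0$. Consider case (a). Since $\phi'(w_j^Tx_i)=\frac12+s_j(\chi_{ij}-\frac12)$,
$$g_j-\mathbb E_{s_j}g=-\frac{s_j}n\sum_{i\in\mathcal I}R_i(\chi_{ij}-\mathbb E_{s_j}\chi_i)x_i .$$
By (19), $\hat z_j^+-\hat z_j=\mu H(g_j-\mathbb E_{s_j}g)+O(\mu\epsilon\mathcal G)$.

Multiply this by $X_{\mathcal I}$ and use $X_{\mathcal I}HX_{\mathcal I}^T=dI+O(\eta d)$. Let $t_i'$ be the update of Lemma 8 with $\zeta=\mu\lambda$. For every $j$ we obtain
$$\big\|(t_{ij}^+-t_{ij}')_{i\in\mathcal I}\big\|\le C\mu\lambda\eta\|R_{\mathcal I}\|+C\mu\epsilon\sqrt d\,\mathcal G .$$
Lemma 8 and (4) give
$$V(t_i^+)\le(1-c\mu\lambda/K)V(t_i)+4\mu\lambda\omega_i+\sum_j\pi_j|t_{ij}^+-t_{ij}'| .$$
Take Euclidean norms over $i\in\mathcal I$, and use (20), (21) and $\lambda\le\epsilon$:
$$\mathcal V^+\le\Big(1-\frac{c\mu\lambda}K+C\mu\lambda(\eta+\epsilon)\Big)\mathcal V+C\mu\epsilon\mathcal E .$$
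These constants depend on neither $c_1$ nor $C_*$. Fix $c_1$ small and recall that $K\epsilon=o(1)$. Then, for some $c_2>0$,
$$\mathcal V^+\le(1-2c_2\mu\lambda/K)\mathcal V+C\mu\epsilon\mathcal E. \tag{23}$$

**Step 5: closing the induction.** In case (a), let $\mathcal U=\mathcal V+c_3\mathcal E/K$, where $c_3$ times the constant in (22) equals $c_2$. Since $K\epsilon=o(1)$, (22) and (23) give
$$\mathcal U^+\le(1-c_2\mu\lambda/K)\,\mathcal U. \tag{24}$$
We have $7V(t_i)\le|\Psi_0(t_i)|\le\sum_j\pi_j|x_i^T\hat z_j|$. With (17), (20) and $\|X_{\mathcal I}\|\le2\sqrt d$, this gives $\mathcal U^{(T)}\le C\beta$.

Inequalities (22) and (24) hold at all times from $T$ to $\tau$. Summing (24), and then (22), over these times gives
$$\sum\mu\lambda\mathcal V\le CK\beta,\qquad\sum\mu\mathcal E\le CK\beta .$$
By (21), $\sum_{T\le t\le\tau}\mu\mathcal G^{(t)}\le CK\beta$. In case (b), (21) and (22) bound the same sum by $C\beta$. These constants do not depend on $C_*$. A large $C_*$ therefore proves (18) at time $\tau+1$.

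**Step 6: conclusions.** From $|R_i|\le5V(t_i)+\omega_i$ we get $\sqrt{\widehat{\mathcal L}}\le C(\mathcal V+\mathcal E)$. By (24) in case (a), and by (22) in case (b),
$$\mathcal E^{(\tau)}+\sqrt{\widehat{\mathcal L}(\theta^{(\tau)})}\le CB(1-\rho\mu)^{\tau-T},$$
and $CB\le1$. By (18) and (5), the trajectory has finite length and so converges. The output weights stay bounded away from zero, so the limit has $\widehat{\mathcal L}=0$ and $p_\pm=a$.

Finally, $\sqrt{\mathcal L}\le[y-f]\le CB$ and $\angle(w_j,s_ja)\le C\|z_j\|\le CB$. Both are at most $\lambda^{4/3}$. ∎

### C.4 Proof of Theorem 4

Here $\lambda$ is a small numerical constant, $n\ge d/\lambda$ and $\sigma_0=\lambda^2$. We do not use (2).

By (1), the two numbers $\xi_j^{(0)}$ have opposite signs and absolute values at least $\sigma/20$. Index the neurons by these signs. In this proof we use the actual directions, and set
$$u_s=w_s/v_s,\qquad N_s=v_s^2,\qquad h_s=N_su_s-a .$$
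They evolve by
$$u_s^+=\frac{u_s+\mu g_s}{1+\mu u_s^Tg_s},\qquad v_s^+=v_s(1+\mu u_s^Tg_s).$$

Let $T_0$ be the first time with $q^{T_0}\ge1/\lambda$. By Lemma 5, at that time $sv_s>0$, $c\sigma^2\le N_s<1/2$ and $\|u_s-a\|\le C\epsilon\Lambda\le\sqrt\epsilon$. We prove by induction that, from $T_0$ onward,
$$sv_s>0,\qquad N_s\le2,\qquad\|P_\perp u_s\|\le\sqrt\epsilon,\qquad\|u_s-a\|\le1/200. \tag{25}$$

**Gradients and masses.** Under (25), Lemma 10(i) with $f=f_0$, together with (10), gives $g_s=-h_s/2+e_s$, where
$$\|e_s\|=o(\sqrt\epsilon),\qquad\|e_s\|\le o(1)\big(\|h_s\|+N_{-s}\|h_{-s}\|\big).$$
Consequently $|u_s^Tg_s-(1-N_s)/2|\le1/50$, and the sign of $v_s$ is preserved. The mass $N_s$ grows by a factor of at least $1+\mu/5$ when $N_s\le3/4$, and it decreases when $N_s\ge3/2$. So it first reaches $1/2$ at a time $T_s\le T_0+C\ell/\mu$, and afterwards stays in $[1/2,2]$.

**Directions.** We have
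$$P_\perp u_s^+=\frac{(1-\mu N_s/2)P_\perp u_s+\mu P_\perp e_s}{1+\mu u_s^Tg_s}.$$
Its norm is at most $(1-\mu/3)\sqrt\epsilon+o(\mu\sqrt\epsilon)\le\sqrt\epsilon$.

**Errors.** From time $T_s$ on, the matrix $J_s$ in (6) has eigenvalues in $[0.4,5]$. Hence
$$\|h_s^+\|\le(1-\mu/5)\|h_s\|+o(\mu)\big(\|h_s\|+N_{-s}\|h_{-s}\|\big). \tag{26}$$
Let $I_s=\sum\mu N_s\|h_s\|$, summed from $T_0$ to the current time. The times before $T_s$ contribute at most $C$, by geometric growth. Summing (26) over the later times gives $I_s\le C+o(1)I_{-s}$. Thus $I_++I_-\le C$, and so $\sum\mu N_s\|g_s\|\le C$.

**Imbalance.** The last sum is in fact at most $CN_s^+$. Before $T_s$ this follows from geometric growth, and afterwards from $N_s^+\ge1/2$. Summing (7) and using $\|g_s\|\le C$,
$$N_s^+\,\big|\|u_s^+\|^2-1\big|\le C\sqrt\epsilon\,N_s^{(T_0)}+C\mu\sum\mu N_s\|g_s\|\le C(\sqrt\epsilon+\mu)N_s^+ .$$
We also have $\|P_\perp u_s^+\|\le\sqrt\epsilon$, and $a^Tu_s^+>0$ because one step moves $u_s$ by $O(\mu)$. Therefore $\|u_s^+-a\|\le C(\sqrt\epsilon+\mu)\le1/200$, which closes the induction.

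Let $T'=\max\{T_+,T_-\}$. Then $T'\le C\ell/\mu$, and $\mathcal E^{(T')}\le C$ by (25). From $T'$ onward, adding (26) over both signs gives $\mathcal E^+\le(1-\mu/6)\mathcal E$. ∎
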